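# Directed Tours for Two-Edge-Connected Group Steiner

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-edge-connected group Steiner problem we are given an undirected $n$-vertex graph with nonnegative edge costs, a root, and $q$ groups of vertices. We seek a cheapest subgraph in which some vertex of each group has two edge-disjoint paths to the root. Gupta, Krishnaswamy and Ravi gave a randomized $\tilde O(\log^3 n\log q)$-approximation for this problem. Does the second path really have to cost extra logarithmic factors over the ordinary group Steiner problem?

We give a deterministic polynomial-time $O(\log\min\{n,q\}\cdot\log q)$-approximation on general graphs. The ratio is at most $O(\log^2 q)$, and the exponent 2 is optimal unless NP has quasi-polynomial-time Las Vegas algorithms. The main step represents the rooted two-edge-connected subgraphs of any graph by the closed walks of a polynomial-size digraph, losing only a constant factor in cost. We then apply the recent algorithm of Belgi and Nutov for covering groups by a directed tour.

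## 1 Introduction

A network that must tolerate the failure of a link needs two edge-disjoint routes to each site it serves. When the sites are prescribed, this requirement costs only a constant factor in approximability. Much less is known when the designer also chooses the sites. The basic problem of this kind is *two-edge-connected group Steiner* (2-ECGS): choose a representative in each of $q$ groups, and buy a cheapest set of edges that gives each representative two edge-disjoint paths to a root. Each edge may be bought only once.

Gupta, Krishnaswamy and Ravi [16] introduced the problem and obtained the ratio $\tilde O(\log^3 n\log q)$, which is the best published bound we know for general graphs. They choose a random low-stretch spanning tree, round a group Steiner LP on it, and cover the chosen tree edges by fundamental cycles. The tree and the covering step each lose a logarithmic factor. Meanwhile, the ratio for the singly-connected problem has dropped to $O(\log^2 q)$ [6, 17]. The new algorithms avoid tree embeddings and search directly for a closed walk through the groups. *Can a search over walks also produce two-edge-connectivity?*

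The obstacle is memory. A closed walk that never uses an edge in both directions traces a two-edge-connected subgraph, and conversely every such subgraph has a cheap walk of this kind. But enforcing the restriction seems to require remembering every edge used so far. We show that a logarithmic number of bits suffices, if we accept a constant-factor loss in cost.

In Section 2, we replace the restriction by a weaker one, *tameness*, which is imposed separately at each distance scale. A tame walk may leave bridges, but they can be repaired at a constant-factor loss. In Section 3, we show that a seven-state automaton on a shortest-path tree certifies tameness locally at one scale. In Section 4, we run these automata at all scales together and prove that they have only polynomially many joint states. This gives the Tour Theorem (Theorem 2.1), a constant-factor representation of two-edge-connected subgraphs by directed tours.

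Finally, in Section 5, we combine the Tour Theorem with the algorithm of Belgi and Nutov [6] to obtain a **deterministic $O(\log\min\{n,q\}\cdot\log q)$-approximation for 2-ECGS** (Theorem 5.2). This equals their ratio for the singly-connected problem. For $q=n^{\Theta(1)}$ it improves the bound of [16] from $\tilde O(\log^4 n)$ to $O(\log^2 n)$. The same proof handles integer-valued submodular coverage targets. The running time is a polynomial of large degree, and we have not optimized any constants.

### 1.1 Related Work

**1.1.1 Group Steiner tree.** The rounding of Garg, Konjevod and Ravi [14], together with tree embeddings [3, 12], gives the ratio $O(\log^2 n\log q)$. Chekuri and Pál [9] obtained $O(\log^2 q)$ in quasi-polynomial time by searching over walks. Three recent preprints give polynomial-time improvements. Chen and Zhu [11] obtain $O(\log^{1+\varepsilon}n\log q/(\varepsilon\log\log n))$, Hajiaghayi and Yun [17] obtain $O(\log n\log q)$, and Belgi and Nutov [6], building on [17], obtain $O(\log\min\{n,q\}\log q)$. The last result also holds for directed tours, which is essential for us.

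Halperin and Krauthgamer [18] exclude the ratio $O(\log^{2-\varepsilon}q)$ unless NP has quasi-polynomial-time Las Vegas algorithms. Grandoni, Laekhanukit and Li [15] exclude $o(\log^2q/\log\log q)$ under the Projection Games Conjecture and a subexponential-time hardness assumption for NP.

**1.1.2 Higher connectivity for groups.** Chalermsook et al. [7] obtain $O(\log n\log q)$ for the problem studied here, and for higher requirements, in time that is polynomial when the treewidth and the requirements are bounded. Belgi and Nutov [5] give an $\tilde O(\log^2 n)$-approximation for the special case of two-edge-connected dominating set with unit costs. In other variants, the disjoint paths may or must end at different members of a group [8, 10, 16, 19]. Their solutions need not be two-edge-connected, and our results do not cover them.

**1.1.3 Techniques.** The use of fundamental cycles to certify two-edge-connectivity comes from [16]. Representing walks by making several copies of each vertex is the idea behind the multi-embeddings of Bartal and Mendel [4]. We count states by a telescoping product of ball sizes, as in [12, 20]; both [11] and [17] use such products to describe ordinary tours with few bits. Testing many inequalities with a constant number of bits each on average is in the spirit of Feder et al. [13].

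## 2 Tame Walks

Graphs may have parallel edges but no loops. A graph is *2-edge-connected* if it is connected and has no bridge; a single vertex qualifies. The union of two 2-edge-connected subgraphs with a common vertex is again 2-edge-connected. Logarithms in asymptotic bounds are taken to be at least 1.

### 2.1 Directed Tours and Priced Walks

Most of the paper is devoted to the following theorem.

**THEOREM 2.1. (TOUR THEOREM)** *Given a graph $G=(V,E)$ with nonnegative rational edge costs $c$ and a root $r$, we can construct in deterministic polynomial time a digraph $\mathcal D$ with nonnegative arc lengths, a root node $\rho$, and a map $\pi:V(\mathcal D)\to V$ with $\pi(\rho)=r$, such that the following hold.*

*(a) For every 2-edge-connected subgraph $H\ni r$ of $G$, there is a closed walk $A$ through $\rho$ of length at most $30\,c(H)$ with $\pi(V(A))\supseteq V(H)$.*

*(b) Given a closed walk $A$ through $\rho$, we can find in polynomial time a 2-edge-connected subgraph of $G$ that contains $\pi(V(A))$ and costs at most $2^{18}$ times the length of $A$.*

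Call an instance *normalized* if $G$ is 2-edge-connected, has $n\ge2$ vertices and $m$ edges, and has costs in $\{1,\dots,U\}$. The next lemma is a routine scaling argument, given in Appendix A.

**LEMMA 2.1.** *It suffices to prove Theorem 2.1 for normalized instances, with $15$ in place of $30$ and with construction time polynomial in $m$ and $U$.*

We assume a normalized instance until the end of Section 4.

We use two metrics on $V$. The first is the shortest-path metric $d$. The second is $d_2(u,v)$, the minimum cost of a 2-edge-connected subgraph containing $u$ and $v$. For $u\ne v$ this is the cost of a cheapest pair of edge-disjoint $u$–$v$ paths, so it can be computed by minimum-cost flow. The triangle inequality for $d_2$ follows by taking unions. We write $\operatorname{diam}$ and $\operatorname{diam}_2$ for the diameter of a vertex set, or of the vertices of a walk, in these metrics.

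Let $\mathcal L$ be the set of powers of two from $1$ up to the first one that is at least $c(E)$. Its members are the *scales*, and their number is $k=O(\log(mU))$.

For a walk $W=(x_0,e_1,x_1,\dots,e_N,x_N)$, we write $W[s,t]$ for the subwalk from time $s$ to time $t$. It is *closed* if $x_s=x_t$. The cost $c(W)$ counts edges with multiplicity. The walk is *priced* if each step $t$ carries a price $p_t\in\mathcal L$ with $p_t\ge c(e_t)$, and then $p(W)=\sum_t p_t$. An *$L$-run* is a maximal subwalk all of whose steps have price less than $L$; it may consist of a single time.

**DEFINITION 2.1.** *Let $\kappa=26\cdot2^{11}$. A priced walk is* tame *if, for every scale $L$, each closed subwalk $Z$ of an $L$-run satisfies*
$$\operatorname{diam}Z\le L\quad\Longrightarrow\quad\operatorname{diam}_2Z\le\kappa L .$$

Thus a tame walk may go out along a route that is expensive to protect and return the same way. To do so, it must either travel far or pay a high price for some step.

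### 2.2 A Repair Lemma for Tame Walks

**LEMMA 2.2. (REPAIR LEMMA)** *Given a tame closed walk $W$ starting at $r$, we can find in polynomial time a 2-edge-connected subgraph that contains its vertices and costs at most $(1+4\kappa)\,p(W)\le2^{18}p(W)$.*

*Proof.* Let $F$ be the subgraph traced by $W$. For $e\in E(F)$, let $p(e)\ge c(e)$ be the total price of the steps along $e$. Take a spanning tree of $F$ rooted at $r$, and attach every other edge of $F$ at one of its ends as a new leaf edge. This gives a rooted tree with edge set $E(F)$ and edge lengths $p(e)$.

At each internal vertex other than the root, join the parent edge to a child edge that begins a longest downward path. This partitions $E(F)$ into downward paths. If $e$ lies on the path $P$ of the partition, then every downward path beginning with $e$ has length at most $p(P)$.

Consider a path $P$ of the partition that contains a bridge of $F$. Let $e$ be its highest bridge, $u$ the upper end of $e$, and $y$ the lower end of its lowest bridge. Let $S$ be the side of $F-e$ not containing $r$. All vertices and edges of $F[S]$ lie below $e$ in the tree. Hence every step in $F[S]+e$ has price at most $p(P)$, and every vertex of $S$ is within distance $p(P)$ of $u$.

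Since $W$ starts and ends outside $S$, it has a closed subwalk that starts at $u$, visits $y$, and stays in $F[S]+e$. Let $L<4p(P)$ be the least power of two that is at least $2p(P)$. If $L$ is a scale, this subwalk lies in an $L$-run and has diameter at most $L$, so $d_2(u,y)\le\kappa L$. If $L$ is not a scale, then $d_2(u,y)\le c(E)<L$. In either case $d_2(u,y)\le4\kappa\,p(P)$.

For each such $P$, add to $F$ a cheapest 2-edge-connected subgraph containing $u$ and $y$. The result is connected and costs at most $(1+4\kappa)p(W)$. The added edges and the non-bridges of $F$ lie on cycles. A bridge of $F$ on $P$ lies on a simple $u$–$y$ path, so if it were still a bridge it would separate $u$ from $y$. This is impossible, since $u$ and $y$ now have two edge-disjoint paths between them. ∎

### 2.3 A Pricing Lemma for One-Way Walks

We next turn a 2-edge-connected subgraph into a priced walk that is regular enough to be certified with little memory. Call a walk *one-way* if it traverses no edge in both directions.

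**OBSERVATION 2.1.** *Every 2-edge-connected subgraph $H\ni r$ has a one-way closed walk from $r$ that visits all its vertices and uses each edge at most five times.*

Indeed, by Seymour's 6-flow theorem [22], every bridgeless graph has an orientation carrying a circulation with values in $\{1,\dots,5\}$. Replace each arc by that many copies and take an Euler tour.

**DEFINITION 2.2.** *For $M>0$, a subwalk $W[s,t]$ is an* $M$-spike *if*
$$d_2(x_s,x_t)\le M/20\qquad\text{and}\qquad M/2\le\operatorname{diam}_2W[s,t]\le3M .$$

Let $\nu_M$ be the largest number of $M$-spikes of $W$ no two of which share a step. (Two traversals of one edge are different steps.) A bound of $O(c(W))$ on each product $M\nu_M$ would lose a logarithm when summed over the scales. We bound the whole sum instead.

**LEMMA 2.3. (PACKING LEMMA)** *Every one-way walk $W$ satisfies $\sum_{i\ge0}2^i\nu_{2^i}\le28\,c(W)$.*

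*Proof.* We show that the terms with $i$ in one residue class modulo 7 sum to at most $4c(W)$. We process the values $M=2^i$ of this class in increasing order, shortcutting the walk as we go.

We maintain a set of *active* times, initially all times. Two consecutive active times $s<t$ are joined by a *link*. A link is either an original step, with its original cost, or a *jump*, with cost $d_2(x_s,x_t)$. For active times $s<t$, let $\Phi[s,t]$ be the total cost of the links between them. We claim that
$$\operatorname{diam}_2\{x_\tau:\ \tau\in[s,t]\text{ active}\}\ \le\ \Phi[s,t]+d_2(x_s,x_t).\tag{2.1}$$

To see this, close the sequence of links by a jump from $x_t$ to $x_s$. Let $K$ be the union of the edges of the step links and of a cheapest 2-edge-connected subgraph for each jump. Then $K$ is connected, and its cost is at most the right side of (2.1). Let $e$ be a bridge of $K$. Each jump has both ends on the same side of $e$, so the cyclic sequence changes sides only by steps along $e$. It changes sides equally often in the two directions. Since $W$ is one-way, it never changes sides. Thus no bridge of $K$ separates two of these active vertices, and (2.1) follows.

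Our invariant is that, when we reach $M$, every jump from $s$ to $t$ has $\operatorname{diam}_2W[s,t]\le\delta:=3M/128$. Take $\nu_M$ step-disjoint $M$-spikes, and let $W[s,t]$ be one of them. Since $M/2>\delta$, the spike does not lie inside a jump, so it contains an active time. Let $s'$ and $t'$ be its first and last active times.

Every inactive time in $[s,t]$ lies in a jump with at least one end in $[s',t']$. In particular, $d_2(x_s,x_{s'})\le\delta$ and $d_2(x_t,x_{t'})\le\delta$. It follows that $d_2(x_{s'},x_{t'})\le M/20+2\delta$, and that the active vertices in $[s',t']$ have $d_2$-diameter at least $M/2-2\delta>0$. Replace all links between $s'$ and $t'$ by one jump. By (2.1), the total cost of the links drops by at least
$$(M/2-2\delta)-2(M/20+2\delta)=\Big(\frac25-\frac{18}{128}\Big)M\ \ge\ \frac M4 .$$

The intervals $[s',t']$ of different spikes share at most an endpoint, so we can make all these replacements together. Each new jump lies in an $M$-spike and so spans $d_2$-diameter at most $3M$. This is the invariant for the next value, $128M$. The total cost of the links starts at $c(W)$ and stays nonnegative, which proves the bound. ∎

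**LEMMA 2.4. (PRICING LEMMA)** *Every 2-edge-connected subgraph $H\ni r$ has a one-way priced closed walk $W$ from $r$ that visits $V(H)$, has at most $5m$ steps, and satisfies $p(W)\le15\,c(H)$. Moreover, for every scale $L$, no $L$-run of $W$ contains a $2^{11}L$-spike.*

*Proof.* Take $W$ from Observation 2.1, and price each step at the least scale that is at least its cost. These prices total at most $2c(W)$.

For a family of intervals, the minimum number of points meeting all of them equals the maximum number of disjoint members. So for each scale $L$ there are $\nu_{2^{11}L}$ steps that meet all $2^{11}L$-spikes. Raise the prices of these steps to at least $L$. By Lemma 2.3, this adds at most $28\cdot2^{-11}c(W)\le c(W)$ over all scales. Hence $p(W)\le3c(W)\le15c(H)$. ∎

## 3 Checking a Single Scale

Throughout this section, fix a scale $L$ and a vertex $a$, called the *anchor*. Put $M=2^{11}L$, and let $T_a$ be a fixed shortest-path tree of $G$ rooted at $a$. We first move the walk onto $T_a$, and then check it there with a finite automaton.

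### 3.1 Shadows and Levels

The *shadow* of a walk is the walk in $T_a$ obtained by replacing each step from $u$ to $v$ by the tree path $T_a[u,v]$. A walk is *local* if its vertices are within distance $23L$ of $a$ and its edges cost less than $L$.

**LEMMA 3.1. (SHADOW LEMMA)** *Let $W$ be a local one-way walk with no $M$-spike. Then every closed subwalk of its shadow has $d_2$-diameter at most $M$.*

*Proof.* The fundamental cycle of a non-tree edge of $W$ costs at most $47L$. Hence any two vertices of this cycle are within $d_2$-distance $47L$.

Suppose the lemma fails. Let $Z$ be a closed subwalk of the shadow with $\operatorname{diam}_2Z>M$ and with the fewest steps, and let $u$ be its first vertex. If $Z$ visits $u$ in its interior, it consists of two shorter closed subwalks, so $\operatorname{diam}_2Z\le2M$.

Otherwise $Z$ consists of a tree edge $uv$, a shorter closed subwalk at $v$, and the same edge in reverse. As $W$ is one-way, one of these two traversals comes from a non-tree step. So $d_2(u,v)\le47L$, and again $\operatorname{diam}_2Z\le2M$.

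Map each position of the shadow to the latest time of $W$ that occurs at or before it. This map moves each vertex by at most $47L$ in $d_2$, and it sends the positions of $Z$ onto an interval $[s,t]$ of times. Therefore $d_2(x_s,x_t)\le94L\le M/20$ and
$$M-94L\ \le\ \operatorname{diam}_2W[s,t]\ \le\ 2M+94L .$$
So $W[s,t]$ is an $M$-spike, a contradiction. ∎

We now measure $d_2$-diameters in $T_a$ by an integer *level* $\ell$. We mark vertices from the root downward, and write $\bar u$ for the nearest marked ancestor of $u$, where $u$ counts as its own ancestor. The root is marked and has level $0$.

A child $v$ of $u$ is marked if $d_2(v,\bar u)>M$. Thus $d_2(x,\bar x)\le M$ for all $x$. Call the edge $uv$ *wide* if $d_2(u,v)>2M$; by the triangle inequality, $v$ is then marked. Set
$$\ell(v)=\ell(u)+\begin{cases}0&\text{if $v$ is unmarked,}\\ 1&\text{if $v$ is marked and $uv$ is not wide,}\\ 5&\text{if $uv$ is wide.}\end{cases}$$

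**LEMMA 3.2. (LEVEL LEMMA)** *Let $S$ be the vertex set of a connected subgraph of $T_a$.*

*(i) If $\operatorname{diam}_2S\le M$, then the levels in $S$ differ by at most $1$.*

*(ii) If the levels in $S$ differ by at most $4$, then $\operatorname{diam}_2S\le26M$.*

*Proof.* Let $w$ be the highest vertex of $S$, and let $x\in S$. In both cases $S$ spans no wide edge, so $\ell(x)-\ell(w)$ counts the marked vertices of $T_a[w,x]$ other than $w$.

In case (i) this count is at most one, because consecutive marked vertices on a downward path are at $d_2$-distance more than $M$.

In case (ii) the count is at most four. If $v$ is one of the counted vertices and $u$ is its parent, then $d_2(v,\bar u)\le2M+M$. Hence $d_2(x,\bar w)\le4\cdot3M+M=13M$ for every $x\in S$. ∎

### 3.2 A Seven-State Automaton

A simple path in $T_a$ climbs toward the root and then descends into a different branch. Our automaton checks that a walk does this approximately. It cannot remember the branch from which it came, so it distinguishes the two branches by a coloring $\chi:V\to\{0,1\}$.

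A state consists of a *phase* and an *offset* $o$. In phases **up** and **down** we have $o\in\{0,1\}$, and in phase **mid** we have $o\in\{-1,0,1\}$. At vertex $y$, the *guide* is the number $\ell(y)-o$. Consider a move along a tree edge from $y$ to $y'$ that changes the offset from $o$ to $o'$ and the guide by $\Delta$. The move is *legal* in exactly the following cases.

| Phases | Conditions |
|---|---|
| up → up | $\Delta\le0$ |
| up → mid | $\Delta<0$, $\ o'\le0$, $\ \chi(y)=0$ |
| mid → mid | $\Delta=0$ |
| mid → down | $\Delta>0$, $\ o\le0$, $\ \chi(y')=1$ |
| down → down | $\Delta\ge0$ |

A walk in $T_a$ is *accepted under $\chi$* if its positions can be given states so that all moves are legal. The first and last states are unrestricted.

**LEMMA 3.3.** *If a walk in $T_a$ is accepted under some coloring, then each of its closed subwalks has $d_2$-diameter at most $26M=\kappa L$.*

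*Proof.* We first show that no vertex occurs in both phase up and phase down. Suppose that both phases occur. Then phase mid occurs between them, with a constant guide $z$. Let $y^-$ be the last vertex of phase up and $y^+$ the first vertex of phase down. Their colors differ, so $y^-\ne y^+$.

In phase up, the level is at least the guide, which exceeds $z$. The first vertex of phase mid has level at most $z$, so it is the parent of $y^-$. Phase up avoids this parent and therefore stays in the subtree of $y^-$. Symmetrically, phase down stays in the subtree of $y^+$. Both $y^-$ and $y^+$ have level greater than $z$, while their parents have level at most $z$. So neither is a proper ancestor of the other, and the two subtrees are disjoint.

It follows that a closed subwalk misses phase up or misses phase down, so the guide is monotone along it. If its endpoint has level $\ell_0$, then the guide at both ends is within $1$ of $\ell_0$. By monotonicity this holds throughout, so all its levels are within $2$ of $\ell_0$. Now apply Lemma 3.2(ii). ∎

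**LEMMA 3.4.** *Let $Y=(y_0,\dots,y_N)$ be a walk in $T_a$ whose closed subwalks all have $d_2$-diameter at most $M$. Then there are distinct vertices $y^-,y^+$ such that $Y$ is accepted under every $\chi$ with $\chi(y^-)=0$ and $\chi(y^+)=1$.*

*Proof.* For $h\le i\le j$, let $w$ be the common vertex of the three tree paths between $y_h$, $y_i$ and $y_j$. The walk visits $w$ during $[h,i]$ and during $[i,j]$. Thus $y_i$ and $w$ lie on one closed subwalk, and $|\ell(y_i)-\ell(w)|\le1$ by Lemma 3.2(i). Since $w$ lies on $T_a[y_h,y_j]$, we get
$$\ell(y_i)\le\max\{\ell(y_h),\ell(y_j)\}+1.\tag{3.1}$$
Let $z$ be the level of the lowest common ancestor of $y_0$ and $y_N$, a vertex that $Y$ visits. Taking $h=0$ and $j=N$ gives $\ell(w)\ge z$, and hence $\ell(y_i)\ge z-1$ for all $i$.

Let $s$ and $t$ be the first and last positions with level at most $z$. Assign phases and guides as follows:

- for $i<s$, phase up and guide $\min_{h\le i}\ell(y_h)$;
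- for $s\le i\le t$, phase mid and guide $z$;
- for $i>t$, phase down and guide $\min_{j\ge i}\ell(y_j)$.

For $i<s$, apply (3.1) with a minimizing $h$ and with $j=s$. This shows that the offset is $0$ or $1$. The case $i>t$ is symmetric. For $s\le i\le t$, apply (3.1) with $h=s$ and $j=t$ to get $z-1\le\ell(y_i)\le z+1$. So all offsets are allowed. The conditions on $\Delta$, $o$ and $o'$ in the table hold by construction.

Put $y^-=y_{s-1}$ if $s>0$, and $y^+=y_{t+1}$ if $t<N$. Suppose both are defined. As in the previous proof, $y_0$ lies in the subtree of $y^-$ and $y_N$ lies in the subtree of $y^+$. If $y^-=y^+$, the lowest common ancestor of $y_0$ and $y_N$ would have level at least $\ell(y^-)>z$, which is false. Finally, if one or both vertices are undefined, choose them arbitrarily subject to $y^-\ne y^+$. ∎

## 4 The Tour Digraph

A node of $\mathcal D$ will store the current vertex and, for each scale, the states of two automata that check overlapping pieces of the walk. Three issues must be handled.

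- Naming an anchor at every scale would take $k\log n$ bits. We draw anchors from short lists that depend on the current vertex.
- Naming a suitable coloring also takes space. We use the first suitable member of a pseudorandom sequence, and bound the sum of the resulting indices.
- Restarting an automaton erases its memory. We allow a restart only after a step of high price, or after the walk has provably moved far.

### 4.1 The Construction

**Stage I. Anchor lists.** Let $B(x,R)$ be the closed ball of radius $R$ around $x$ in the metric $d$. For a scale $L$, put $\mu(v)=|B(v,L)|$. Scan the vertices in nonincreasing order of $\mu$, and select a vertex if it is at distance more than $2L$ from all those selected earlier. Define
$$\Lambda_L(x)=\{a\text{ selected}:\ d(a,x)\le23L\text{ and }\mu(a)\ge\mu(x)\}.$$

**LEMMA 4.1. (ANCHOR LEMMA)** *(i) For every $x$, we have $\prod_{L\in\mathcal L}|\Lambda_L(x)|\le n^5$.*

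*(ii) If $S\subseteq V$ is nonempty and $\operatorname{diam}S\le21L$, then some $a\in\bigcap_{x\in S}\Lambda_L(x)$ is within distance $2L$ of a vertex of $S$.*

*Proof.* The balls $B(a,L)$ for $a\in\Lambda_L(x)$ are disjoint, lie in $B(x,32L)$, and each have at least $|B(x,L)|$ vertices. Hence $|\Lambda_L(x)|\le|B(x,32L)|/|B(x,L)|$. The product of these ratios telescopes, leaving at most five factors in the numerator. This proves (i).

For (ii), let $v$ maximize $\mu$ on $S$. The scan selects a vertex $a$, possibly $v$ itself, with $d(a,v)\le2L$ and $\mu(a)\ge\mu(v)$. This vertex belongs to $\Lambda_L(x)$ for all $x\in S$. ∎

**Stage II. Colorings.** A *slot* is a pair $\sigma\in\mathcal L\times\{0,1\}$, so there are $2k$ slots. Let
$$J=16k+\lceil32\ln(16m)\rceil=O(\log(mU)).$$
A *seed* is a string of $2kJn$ bits, read as one coloring $\chi_{\sigma,j}:V\to\{0,1\}$ for each slot $\sigma$ and each $j\in\{1,\dots,J\}$.

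We use small-bias spaces [2, 21]. Given $b$ and $\varepsilon>0$, one can construct in time polynomial in $b$ and $1/\varepsilon$ a multiset of $b$-bit strings with the following property: for every $h$, a uniformly random member shows any prescribed pattern on any $h$ positions with probability within $\varepsilon$ of $2^{-h}$. Let $\Omega$ be such a multiset of seeds for $\varepsilon=8^{-J}$. Its size is polynomial in $m$ and $U$.

**Stage III. Nodes.** A *record* for scale $L$ at vertex $x$ has three parts.

- It has a *frame* in each of the slots $(L,0)$ and $(L,1)$. A frame consists of an anchor in $\Lambda_L(x)$, an index in $\{1,\dots,J\}$, and one of the seven automaton states.
- It has a *gauge*, consisting of a vertex $b\in\Lambda_L(x)$ and two flags, *near* and *far*.
- It has a *turn bit*, which names one of the two slots.

A vertex $v$ *triggers* near if $d(b,v)\le2L$, and triggers far if $d(b,v)>3L$. A gauge at $x$ is *fresh* if the flags that are set are exactly those that $x$ triggers. A record is fresh if its gauge is.

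A node of $\mathcal D$ other than $\rho$ consists of a vertex $x$, a seed in $\Omega$, and one record at $x$ for every scale, *subject to the $2k$ indices summing to at most $J$*. The map $\pi$ sends this node to $x$, and sends $\rho$ to $r$.

**Stage IV. Arcs.** There is an arc of length zero from $\rho$ to each node at $r$ whose records are all fresh, and from each node at $r$ to $\rho$.

Consider a node at $u$ and a node at $v$ with the same seed, an edge $e=uv$, and a scale $p\ge c(e)$. We add an arc of length $p$ from the first node to the second, labelled $(e,p)$, if the following holds for every scale $L$.

1. If $L\le p$, the new record is fresh.
2. If $L>p$, the new record can be obtained from the old one as follows.
   - Each frame keeps its anchor $a$ and index $j$. Its state changes by a sequence of moves along $T_a[u,v]$ that are legal for $a$, $L$ and $\chi_{\sigma,j}$, where $\sigma$ is its slot.
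   - The gauge keeps its vertex and its set flags, and also sets any flag that $v$ triggers.
   - If both flags are now set, a *handover* may optionally take place. The frame in the slot named by the turn bit is replaced by an arbitrary frame, the gauge is replaced by an arbitrary fresh gauge, and the turn bit is flipped.

### 4.2 Analysis of the Construction

**LEMMA 4.2. (SIZE)** *The digraph $\mathcal D$ can be constructed in time polynomial in $m$ and $U$.*

*Proof.* Fix a vertex and a seed. By Lemma 4.1(i), there are at most $n^{15}$ choices for the anchors and gauge vertices. There are at most $2^J$ sequences of $2k$ positive integers with sum at most $J$. The automaton states, flags and turn bits contribute a factor $(7^2\cdot4\cdot2)^k$. Since $k$ and $J$ are $O(\log(mU))$ and $n\le m$, there are polynomially many nodes, and we can list them. The existence of a legal sequence of moves along a tree path is decided by dynamic programming. ∎

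Consider a closed walk from $\rho$ that does not visit $\rho$ in between. Its arc labels describe a priced closed walk $W$ from $r$, and $p(W)$ is its length. Every $L$-run of $W$ begins with a fresh record for scale $L$. The handovers at scale $L$ cut the run into *epochs*, with consecutive epochs sharing one time. A frame *lives* from its introduction until it is replaced or the run ends. Since the turn bit alternates, each frame lives for one or two consecutive epochs, and every two consecutive epochs form the life of some frame.

**LEMMA 4.3. (SOUNDNESS)** *Every priced walk $W$ obtained in this way is tame.*

*Proof.* An epoch that ends with a handover has set both flags. It therefore contains a vertex within distance $2L$ of the gauge vertex and another at distance more than $3L$ from it. So its diameter exceeds $L$.

Let $Z$ be a closed subwalk of an $L$-run with $\operatorname{diam}Z\le L$. It contains no such epoch in full, so it lies within one epoch or two consecutive epochs. Hence it lies within the life of one frame. The shadow of this life in the tree of the frame's anchor is accepted. The shadow of $Z$ is a closed subwalk of it and contains all vertices of $Z$. By Lemma 3.3, $\operatorname{diam}_2Z\le\kappa L$. ∎

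**LEMMA 4.4. (COMPLETENESS)** *The priced walk $W$ of Lemma 2.4 is described by a closed walk through $\rho$ of length $p(W)$.*

*Proof.* We first choose everything except the seed and the indices. Fix a scale $L$ and an $L$-run, and start with turn bit $0$. End each epoch with a handover at the first time the walk is at distance more than $6L$ from the epoch's first vertex. The last epoch ends with the run. Steps of the run cost less than $L$, so each epoch stays within distance $7L$ of its first vertex. Two consecutive epochs therefore have diameter at most $21L$.

Choose the gauge vertex $b$ of an epoch by applying Lemma 4.1(ii) to the vertices of that epoch. It lies in the lists of all these vertices, and one of them triggers near. If the epoch ends with a handover, its ends are more than $6L$ apart, so one of them triggers far. Thus all our handovers are permitted.

Choose the anchor of a frame by applying Lemma 4.1(ii) to the vertices visited during its life. This subwalk is then local. It is also one-way and has no $2^{11}L$-spike. By Lemmas 3.1 and 3.4, there are distinct vertices $y^-,y^+$ for the frame such that its shadow is accepted whenever they have colors $0$ and $1$, respectively.

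Given a seed, call $j$ *good* for a frame in slot $\sigma$ if $\chi_{\sigma,j}(y^-)=0$ and $\chi_{\sigma,j}(y^+)=1$. Give each frame its least good index, or $\infty$ if there is none. It remains to find a seed for which, at each time of $W$, the indices of the $2k$ frames then stored sum to at most $J$.

Fix a time, and go through its $2k$ frames in a fixed order. For each frame, test $j=1,2,\dots$ until a good index appears. Stop when all frames have succeeded or $J$ tests have been made. The indices sum to more than $J$ exactly when $J$ tests yield fewer than $2k$ successes.

Every test reads two bits of the seed that were not read before. With uniformly random bits, the tests succeed independently with probability $1/4$. Since $2k\le J/8$, the Chernoff bound shows that the bad event then has probability at most $e^{-J/32}$. The bad event is a disjoint union of at most $4^J$ events, each prescribing $2J$ bits. So for a random seed from $\Omega$ its probability is at most
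$$e^{-J/32}+4^J\cdot8^{-J}\ \le\ \frac1{8m}.$$

The walk has at most $5m+1<8m$ times, so some seed in $\Omega$ works for all of them. With this seed, give each frame the states of an accepting assignment for its shadow. We obtain a node of $\mathcal D$ for every time, and consecutive nodes are joined by an arc labelled $(e_t,p_t)$. The arcs from and to $\rho$ close the walk. ∎

*Proof of Theorem 2.1.* By Lemma 2.1 we may assume a normalized instance. Lemma 4.2 bounds the construction time. Lemmas 2.4 and 4.4 give (a) with the constant $15$. For (b), split the walk at its visits to $\rho$. Each piece describes a tame closed walk from $r$ by Lemma 4.3. Apply the Repair Lemma to each piece and take the union. ∎

## 5 2-Edge-Connected Group Steiner

We return to arbitrary nonnegative rational costs. An instance of 2-ECGS consists of $G$, $c$, $r$ and groups $g_1,\dots,g_q\subseteq V$. Deleting the bridges of a feasible solution and keeping the component of $r$ preserves feasibility. So the task is to find a cheapest 2-edge-connected subgraph that contains $r$ and meets every group. Let Opt denote its cost.

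### 5.1 An $O(\log^2q)$ Approximation on General Graphs

We use the following result as a black box. A *reward* is a monotone submodular set function $f$ with $f(\emptyset)=0$.

**THEOREM 5.1. (Belgi and Nutov [6, Theorem 1(i), directed case])** *Suppose we are given a digraph with nonnegative arc lengths, a root $\rho$, a budget $C>0$, an integer $s\ge1$, and a value oracle for a reward $f$ on the nodes. A deterministic polynomial-time algorithm returns a closed walk $A$ through $\rho$ of length $O(C\log s)$ with the following guarantee: $f(V(A))\ge f(Y)/2$ for every set $Y$ of at most $s$ nodes that lie on one closed walk through $\rho$ of length at most $C$.*

**Algorithm for 2-ECGS**

1. Compute the largest 2-edge-connected subgraph containing $r$, and report infeasibility if it misses a group. Compute the same subgraph using only edges of cost zero, and return it if it meets all groups.
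2. Build $\mathcal D$, $\rho$ and $\pi$ by Theorem 2.1, and put $s=\min\{n,q\}$.
3. For each budget $C=30\cdot2^ic(e)$, where $c(e)>0$ and $0\le i\le\lceil\log_2|E|\rceil$:
   - Apply Theorem 5.1 to $\mathcal D$ in $1+\lfloor\log_2q\rfloor$ rounds. The reward of a node set $X$ is the number of groups that meet $\pi(X)$ and were not met in earlier rounds.
   - Concatenate the resulting walks, and convert them into a subgraph by Theorem 2.1(b).
4. Return the cheapest of these subgraphs that meets all groups.

After Step 1 we may assume $\mathrm{Opt}>0$. If $e$ is a most expensive edge of an optimal solution, then $c(e)\le\mathrm{Opt}\le|E|\,c(e)$. So some budget satisfies $30\,\mathrm{Opt}\le C\le60\,\mathrm{Opt}$; consider this one.

The optimal solution has a set of at most $s$ vertices that meets all groups. By Theorem 2.1(a), these vertices are the images of at most $s$ nodes on a closed walk through $\rho$ of length at most $C$. In every round, these nodes earn the number of groups still unmet. Thus every round meets at least half of the remaining groups, and none remains at the end. The concatenated walk has length $O(\mathrm{Opt}\cdot\log s\log q)$, and Theorem 2.1(b) loses a constant factor. We have proved our main result.

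**THEOREM 5.2. (MAIN THEOREM)** *On undirected graphs with nonnegative edge costs, 2-ECGS has a deterministic polynomial-time $O(\log\min\{n,q\}\cdot\log q)$-approximation algorithm. In particular, the ratio is $O(\log^2q)$.*

The exponent 2 cannot be lowered unless NP has quasi-polynomial-time Las Vegas algorithms. Take a group Steiner tree instance and duplicate every edge. The resulting 2-ECGS instance has at most twice the original optimum, and each of its solutions contains a group Steiner tree. Hence the hardness of $O(\log^{2-\varepsilon}q)$-approximation [18], for every fixed $\varepsilon>0$, carries over.

### 5.2 Submodular Targets

The Tour Theorem does not refer to the groups, so it applies to other coverage requirements as well. Let $f$ be an integer-valued reward on $V$, given by a value oracle, and let $Q\ge1$ be an integer. We seek a cheapest 2-edge-connected subgraph $H\ni r$ with $f(V(H))\ge Q$. For instance, each group may ask for several representatives, in which case $Q$ is the sum of the requirements.

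Replace $f$ by $\min\{f,Q\}$. Scan the vertices of an optimal solution, keeping those that increase the value of the kept set. This leaves at most $s=\min\{n,Q\}$ vertices, and they attain the value $Q$.

Run the algorithm above with this $s$ and with $1+\lfloor\log_2Q\rfloor$ rounds, testing $f\ge Q$ in Steps 1 and 4. If $P\subseteq V$ is the set of vertices visited in earlier rounds, use the reward $X\mapsto f(P\cup\pi(X))-f(P)$, which is monotone and submodular. The nodes representing the kept vertices earn the entire deficit $Q-f(P)$. So for the correct budget each round at least halves this integer deficit, and we obtain the following.

**THEOREM 5.3.** *For an integer-valued reward $f$ and a target $Q$, the problem of finding a cheapest 2-edge-connected subgraph $H\ni r$ with $f(V(H))\ge Q$ has a deterministic polynomial-time $O(\log\min\{n,Q\}\cdot\log Q)$-approximation algorithm.*

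## A Proofs from Section 2

*Proof of Lemma 2.1.* Let $m=|E|$. For each value $\beta$ that occurs as an edge cost, let $G_\beta$ be the largest 2-edge-connected subgraph that contains $r$ and uses only edges of cost at most $\beta$. Ignore $\beta$ if $G_\beta$ is a single vertex. Put $\eta=\beta/m$, and give the edges of $G_\beta$ the costs
$$c_\beta(e)=1+\lfloor c(e)/\eta\rfloor,$$
or $c_\beta(e)=1$ if $\beta=0$. This is a normalized instance with $U=m+1$, and $c(e)\le\eta\,c_\beta(e)\le c(e)+\eta$ for each of its edges.

Build the digraph for each of these instances and multiply its arc lengths by the corresponding $\eta$. Let $\mathcal D$ be the union of these digraphs, with their roots identified into one node $\rho$. If there are no instances, $\mathcal D$ consists of $\rho$ alone.

For (a), the case where $H$ is the single vertex $r$ is trivial. Otherwise let $\beta$ be the largest edge cost in $H$, so that $H\subseteq G_\beta$. The corresponding part of $\mathcal D$ contains a suitable walk of length at most
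$$15\,\eta\,c_\beta(H)\ \le\ 15\,(c(H)+\beta)\ \le\ 30\,c(H).$$

For (b), split the walk at its visits to $\rho$. Each piece stays in one part of $\mathcal D$. Since $c\le\eta\,c_\beta$ on that part, the piece yields a 2-edge-connected subgraph containing $r$ whose cost under $c$ is at most $2^{18}$ times the length of the piece. The union of these subgraphs is the required subgraph. ∎
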